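\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bar{\theta}}

\begin{document}

\title{\Large\bf When Does Restricting a Multinomial Model Increase the Power of the Likelihood Ratio Test?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimension-restricted LRT conjecture asserts that the likelihood ratio test for a submodel of lower dimension is at least as powerful, on that submodel, as the test for the full model. Trosset, Gao, and Priebe refuted it for the Hardy-Weinberg submodel, at some size, for almost every null allele frequency in $(0.2,0.8)$. We show that it fails for every smooth submodel of every multinomial model, at every prescribed size, for almost every simple null hypothesis and all large sample sizes. For submodels of dimension one we identify all of the exceptions: the conjecture holds at every size for infinitely many sample sizes if and only if the submodel is log-linear and satisfies explicit symmetry conditions, and then it holds for every sample size. For the Hardy-Weinberg submodel we settle every null frequency and every sample size $n$. When $n\ge5$, the conjecture survives only at frequency $1/2$ and within an explicit distance, asymptotic to $2^{-n}$, of $0$ and $1$.
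\end{abstract}

\tableofcontents

\section{Introduction}

We ask when a likelihood ratio test (LRT) gains power from the knowledge that a multinomial distribution belongs to a submodel of lower dimension. A sample of two observations shows what can go wrong.

\subparagraph{Example}
Let $X=(X_1,X_2,X_3)$ be trinomial with $n=2$ trials and Hardy-Weinberg probabilities
\[
\psi(\tau)=\left(\tau^2,\;2\tau(1-\tau),\;(1-\tau)^2\right).
\]
We test $\tau=0.1$ at size $0.1$. The restricted LRT maximizes the likelihood over $\tau$, and the unrestricted LRT maximizes it over all trinomial distributions. For both tests, the ratio of the maximized likelihood to the null likelihood exceeds $7$ on the event $2X_1+X_2\ge2$, which has null probability $0.0523$. At the other two outcomes, $(0,0,2)$ and $(0,1,1)$, the restricted ratios are $1.524$ and $1.447$, while the unrestricted ratios are $1.524$ and $1.715$. The tests therefore spend the remaining $0.0477$ of their size on different outcomes. Restricted power minus unrestricted power equals
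\[
0.53\left(\frac{1-\tau}{0.9}\right)^3(0.1-\tau).
\]
The power functions meet at the null hypothesis with different slopes, so each test wins on one side of it.
\hfill$\Box$

\bigskip

Marden conjectured in 1982 that restricting the alternative always increases the power of an LRT. Praestgaard \cite{praestgaard} proved a result of this kind for convex cones of normal means, whereas Abu-Dayyeh, Al-Jararha, and Madan had found a counterexample in which the restriction does not reduce dimension. This history is recounted by Trosset, Gao, and Priebe \cite{tgp}, who isolated the \emph{dimension-restricted LRT conjecture}, in which the restriction does reduce dimension.

Trosset, Gao, and Priebe verified that conjecture asymptotically at local alternatives and refuted it in finite samples. Their main result \cite[Theorem 2]{tgp} concerns the Hardy-Weinberg submodel. If the null value $\bar\tau$ is irrational and the two statistics rank some pair of outcomes in opposite ways, then there is a size at which the restricted LRT is less powerful against some alternative. They deduced this conclusion for $n\ge2$ and almost every $\bar\tau\in(0.2,0.8)$. The size comes from the first disagreement between the two rankings and cannot be chosen in advance. They mentioned further multinomial counterexamples, and they left open the problem of finding conditions under which the conjecture holds. Trosset and Priebe \cite{tp} later observed similar reversals numerically for tests based on information distance.

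Two other lines of work bear on the problem. The first concerns error exponents. Hoeffding \cite{hoeffding} developed the large deviation theory of multinomial LRTs, and Brown \cite{brown} showed that, by such criteria, it can pay to construct the LRT from an enlarged alternative. Type~II error exponents were studied for curved bivariate normal families in \cite{brt}, and their optimality for the unrestricted multinomial LRT is established in \cite{rublik}. Our Lemma~\ref{lm:curved} uses the mechanism of this literature. The second line concerns bias. Bar-Lev, Bshouty, and Letac \cite{bbl} showed that the two-sided LRT in a continuous natural exponential family rarely coincides with the best unbiased test. Bias alone does not decide our question, because the unrestricted LRT may be biased too.

We treat arbitrary smooth multinomial submodels and simple null hypotheses. In Section~\ref{sec:asy} we prove that, at any fixed size and for large $n$, the conjecture holds if and only if the submodel is log-linear and the two power functions have the same gradient at the null hypothesis. In Section~\ref{sec:log} we deduce that it fails for \emph{every} submodel and \emph{every} size, for almost every null hypothesis and all large $n$. In Section~\ref{sec:one} we find all $1$-dimensional submodels and null hypotheses for which it holds at every size for infinitely many $n$. In Section~\ref{sec:hw} we replace the theorem of \cite{tgp} with a necessary and sufficient condition that covers every $\bar\tau$ and every $n$. Section~\ref{sec:disc} discusses what these results imply and what they leave open.

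\section{Asymptotic Theory}
\label{sec:asy}

Let $\Theta$ be the unit simplex in $\R^{k+1}$, and let $X$ be multinomial with $n$ trials and probability vector $\theta\in\Theta$. A \emph{submodel} is a smooth embedded submanifold $\Psi$, without boundary, of the relative interior of $\Theta$, with dimension $1\le d<k$. (Adjoining limit points to $\Psi$, such as $\psi(0)$ and $\psi(1)$, affects neither the tests nor the truth of the conjecture.) We test $H_0:\theta=\bt$, where $\bt\in\Psi$. Unsubscripted $P$ and $E$ refer to $H_0$.

Write $K(p,\theta)=\sum_ip_i\log(p_i/\theta_i)$, and let $w(\theta)$ be the vector with coordinates $\log(\theta_i/\bt_i)$. The unrestricted and restricted statistics are
\[
\Lambda_U(x)=2nK(x/n,\bt),\qquad
\Lambda_R(x)=2\sup_{\theta\in\Psi}x\cdot w(\theta).
\]
Note that $\Lambda_R\le\Lambda_U$ and that $\Lambda_U$ is strictly convex on $n\Theta$. For $j\in\{R,U\}$ and $\alpha\in(0,1)$, define the critical value $c_j=c_j(\alpha)$ by
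\[
P(\Lambda_j>c_j)<\alpha\le P(\Lambda_j\ge c_j).
\]
As in \cite[Section 3]{tgp}, the test $\phi_j$ equals $1$ if $\Lambda_j>c_j$, equals $0$ if $\Lambda_j<c_j$, and otherwise equals the constant that makes $E\phi_j=\alpha$. Put
\[
\Delta(\theta)=E_\theta(\phi_R-\phi_U).
\]
We say that \emph{the conjecture holds at $(\bt,n,\alpha)$} if $\Delta\ge0$ on $\Psi$, and that it \emph{holds at $(\bt,n)$} if this is so for every $\alpha$. Failure thus means that the restricted LRT has strictly smaller power somewhere on $\Psi$.

Choose local coordinates on $\Psi$, centered at $\bt$, in which the Fisher information at $\bt$ is the identity. Let $s_i\in\R^d$ be the gradient of $\log\theta_i$ at $\bt$, so that $\sum_i\bt_is_i=0$ and $\sum_i\bt_is_is_i^T=I$. Set
\[
S=\sum_iX_is_i,\qquad Z=S/\sqrt n,\qquad b=E[(\phi_R-\phi_U)Z].
\]
At $\bt$, the function $\Delta$ vanishes and has gradient $\sqrt n\,b$. Hence, for every $n$,
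\begin{equation}
\mbox{the conjecture fails at $(\bt,n,\alpha)$ whenever $b\ne0$.}
\label{eq:slope}
\end{equation}

The vector $Y$ with coordinates $(X_i-n\bt_i)/(n\bt_i)^{1/2}$ has identity covariance in a $k$-dimensional subspace, and $Z$ consists of $d$ orthonormal coordinates of $Y$. Classical likelihood theory \cite[Chapter 16]{vdv} gives $\Lambda_U=|Y|^2+o_P(1)$ and $\Lambda_R=|Z|^2+o_P(1)$. Therefore
\begin{equation}
(Z,\Lambda_R,\Lambda_U)\Rightarrow(G,|G|^2,|G|^2+Q),
\label{eq:wilks}
\end{equation}
where $G$ is standard normal in $\R^d$ and $Q\sim\chi^2_{k-d}$ is independent of $G$. In particular, $c_R\to q_d$ and $c_U\to q_k$, where $0<q_d<q_k$ are the $1-\alpha$ quantiles of $\chi^2_d$ and $\chi^2_k$.

Let $\mathcal L\subset\R^{k+1}$ be the space of vectors $(a+\eta\cdot s_i)_i$ with $a\in\R$ and $\eta\in\R^d$. We call $\Psi$ \emph{log-linear} if $w(\theta)\in\mathcal L$ for every $\theta\in\Psi$. This says that $\Psi$ is an open subset of a $d$-parameter exponential family, a property that does not depend on $\bt$. We first dispose of the submodels that lack it.

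\begin{lemma}
Fix $\bt$ and $\alpha$. If $\theta\in\Psi$ and $w(\theta)\notin\mathcal L$, then there is a $\gamma>0$ such that, for all large $n$,
\[
E_\theta(1-\phi_R)>e^{\gamma n}E_\theta(1-\phi_U).
\]
\label{lm:curved}
\end{lemma}

\subparagraph{Proof}
Choose $v\perp\mathcal L$ with $v\cdot w(\theta)>0$. For $\vartheta\in\Psi$, abbreviate $w=w(\vartheta)$ and $K=K(\bt,\vartheta)$. Then
\[
K=-\bt\cdot w=\sum_i\bt_i(e^{w_i}-1-w_i).
\]
Because $e^y-1-y$ is at least a constant multiple of $\min(y^2,|y|)$, we have $|w|\le C(K+\sqrt K)$, with $C$ independent of $\vartheta$.

We claim that also $|v\cdot w|\le C'K$ on $\Psi$. If $K$ is bounded away from $0$, this follows from the bound on $|w|$. If $K$ is small, then $\vartheta$ is close to $\bt$ and, as $\Psi$ is embedded, has a small local coordinate $\eta$. In that case $w_i=\eta\cdot s_i+O(|\eta|^2)$, so $v\cdot w=O(|\eta|^2)$, while $K=|\eta|^2/2+O(|\eta|^3)$. This proves the claim.

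For a sufficiently small $\epsilon>0$, the point $p=\bt+\epsilon v$ therefore lies in $\Theta$, satisfies $p\cdot w\le-K/2$ for all $\vartheta\in\Psi$, and has
\[
K(p,\theta)=K(\bt,\theta)-\epsilon\,v\cdot w(\theta)+O(\epsilon^2)<K(\bt,\theta).
\]
Take outcomes $x_n=np+O(1)$. For large $n$,
\[
\Lambda_R(x_n)\le2\sup_{K\ge0}\left\{-nK/2+C''(K+\sqrt K)\right\}=O(1/n),
\]
so $\phi_R(x_n)=0$. Now use the standard bounds
\[
(n+1)^{-k-1}e^{-nK(x/n,\theta)}\le P_\theta(X=x)\le e^{-nK(x/n,\theta)}.
\]
The first gives $E_\theta(1-\phi_R)\ge e^{-nK(p,\theta)-o(n)}$. There are at most $(n+1)^k$ outcomes with $\phi_U(x)<1$, and $x/n\to\bt$ uniformly over them. The second bound thus gives $E_\theta(1-\phi_U)\le e^{-nK(\bt,\theta)+o(n)}$.
\hfill$\Box$

\bigskip

If $\Psi$ is log-linear, then $\Psi=\{\theta(\eta):\eta\in\Omega\}$ for an open set $\Omega\subset\R^d$ that contains $0$, where
\begin{equation}
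\theta_i(\eta)=\bt_ie^{\eta\cdot s_i-\kappa(\eta)},\qquad
\kappa(\eta)=\log\sum_i\bt_ie^{\eta\cdot s_i}\ge0.
\label{eq:family}
\end{equation}
In this case
\[
\Lambda_R=2nJ(S/n),\qquad J(t)=\sup_{\eta\in\Omega}\{\eta\cdot t-\kappa(\eta)\}.
\]
The function $J$ is convex. Near $0$ it is the Legendre transform of $\kappa$, so it is analytic there and $J(t)=|t|^2/2+O(|t|^3)$. It follows that $J$ increases strictly along rays from $0$ as long as it is finite. The power difference is
\begin{equation}
\Delta\left(\theta(h/\sqrt n)\right)=e^{-n\kappa(h/\sqrt n)}F_n(h),\qquad
F_n(h)=E\left[(\phi_R-\phi_U)e^{h\cdot Z}\right].
\label{eq:F}
\end{equation}
Theorem 1 of \cite{tgp} concerns one local alternative at a time. We need to control all $h$ simultaneously.

\begin{lemma}
Let $\Psi$ be log-linear, and fix $\bt$ and $\alpha$. There is a $\lambda>0$ such that, for all large $n$, we have $\nabla^2F_n(0)\ge2\lambda I$ and
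\[
F_n(h)\ge b\cdot h+\lambda|h|^2\quad\mbox{for every $h\in\R^d$ with $F_n(h)\le0$.}
\]
Moreover, $b=O(n^{-1/2})$.
\label{lm:flat}
\end{lemma}

\subparagraph{Proof}
Choose $\sqrt{q_d}<\rho<\rho'<\rho''<\sqrt{q_k}$. The expansion of $J$ and its monotonicity along rays show that, for large $n$, $\phi_R=1$ whenever $|Z|\ge\rho$. Since $\Lambda_U\ge\Lambda_R$, they also show that $\phi_U=1$ whenever $|Z|\ge\sqrt{q_k}+1$. So $Z$ is uniformly bounded wherever either test can accept, and the derivatives of $F_n$ of each order are uniformly bounded on compact sets. By (\ref{eq:wilks}), $F_n$ converges, together with its first two derivatives and uniformly on compact sets, to
\[
F(h)=E\left[f(|G|^2)e^{h\cdot G}\right],\qquad f(u)=1\{u>q_d\}-P(u+Q>q_k).
\]

Here $Ef(|G|^2)=0$, with $f<0$ on $[0,q_d)$ and $f\ge0$ on $(q_d,\infty)$. For any strictly increasing function $A$, it follows that
\[
E\left[f(|G|^2)A(|G|^2)\right]=E\left[f(|G|^2)\{A(|G|^2)-A(q_d)\}\right]>0.
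\]
Taking $A(u)$ to be the average of $e^{h\cdot z}$ over the sphere $|z|^2=u$ gives $F(h)>0$ for $h\ne0$, which is the inequality of Das Gupta and Perlman \cite{dp}. Taking $A(u)=u/d$ shows that $\nabla^2F(0)$ is a positive multiple of $I$. Hence there are $\lambda,\delta>0$ such that, for large $n$, $\nabla^2F_n\ge2\lambda I$ on the ball $|h|\le\delta$. On that ball, $F_n(h)\ge b\cdot h+\lambda|h|^2$.

We next show that $F_n>0$ outside the ball. For each unit vector $\xi$, the probability $P(\phi_U=0,\ \xi\cdot Z>\rho'')$ has a positive limit. Since $Z$ is bounded on $\{\phi_U=0\}$, a finite net of directions yields a $\pi_0>0$ such that $P(\phi_U=0,\ \xi\cdot Z>\rho')\ge\pi_0$ for all $\xi$ and all large $n$. On this event $\phi_R-\phi_U=1$, whereas $\phi_R-\phi_U<0$ requires $|Z|<\rho$. Thus
\[
F_n(h)\ge\pi_0e^{\rho'|h|}-e^{\rho|h|},
\]
which is positive when $|h|$ exceeds some $h_0$ that does not depend on $n$. On $\delta\le|h|\le h_0$, positivity for large $n$ follows from uniform convergence to $F$.

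To bound $b$, we use the multivariate Berry-Esseen theorem \cite{bentkus}: uniformly over convex sets $D$, $P(Y\in D)$ differs from its normal limit by $O(n^{-1/2})$. Let $D_R=\{|Z|^2\le c_R\}$ and $D_U=\{|Y|^2\le c_U\}$. Pinsker's inequality shows that $Y$ is bounded on $\{\phi_U<1\}$. We have $\Lambda_R=|Z|^2+O(n^{-1/2})$ for bounded $Z$, and $\Lambda_U=|Y|^2+O(n^{-1/2})$ for bounded $Y$. So $1-\phi_j$ differs from the indicator of $D_j$ only on a shell of width $O(n^{-1/2})$, which has probability $O(n^{-1/2})$. For each coordinate $Z_l$,
\[
E[Z_l1_{D_j}]=\int_0^{\sqrt{c_j}}\left\{P(D_j,\,Z_l>z)-P(D_j,\,Z_l<-z)\right\}dz=O(n^{-1/2}),
\]
because the two convex sets in the integrand have the same normal measure. Hence $b=E[(1-\phi_U)Z]-E[(1-\phi_R)Z]=O(n^{-1/2})$.
\hfill$\Box$

\begin{theorem}
Fix a submodel $\Psi$, a null hypothesis $\bt\in\Psi$, and a size $\alpha$. For all large $n$, the conjecture holds at $(\bt,n,\alpha)$ if and only if $\Psi$ is log-linear and $b=0$.

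If $\Psi$ is log-linear, then there is a constant $C$ such that, for all large $n$, $\Delta\ge-C/n$ on $\Psi$ and $\Delta(\theta)>0$ for every $\theta\in\Psi$ with $|\theta-\bt|>C/n$.
\label{thm:asy}
\end{theorem}

\subparagraph{Proof}
Necessity follows from Lemma~\ref{lm:curved} and (\ref{eq:slope}). Let $\Psi$ be log-linear. If $F_n(h)\le0$, then Lemma~\ref{lm:flat} gives $|h|\le|b|/\lambda$ and $F_n(h)\ge-|b|^2/(4\lambda)$. By (\ref{eq:F}), this proves sufficiency. Since $\kappa\ge0$ and $b=O(n^{-1/2})$, it also proves the last assertion.
\hfill$\Box$

\section{Log-Linear Submodels}
\label{sec:log}

We now ask how often the gradient $b$ vanishes. The answer requires no asymptotics: for almost every null hypothesis, $b=0$ only if the power functions are identical.

\begin{theorem}
Let $\Psi$ be log-linear, and fix any $n\ge1$ and $\alpha\in(0,1)$. There is a set $\mathcal E\subset\Psi$ of $d$-dimensional measure zero, finite if $d=1$, with the following property. For every $\bt\in\Psi\setminus\mathcal E$, either $\Delta\equiv0$ on $\Psi$, or $b\ne0$ and $\Delta$ takes both signs in every neighborhood of $\bt$.
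\label{thm:generic}
\end{theorem}

\subparagraph{Proof}
Construct $S$ and the parametrization (\ref{eq:family}) at one reference point of $\Psi$, and let the null hypothesis $\theta(\eta)$ vary. Denote probability at the reference point by $P_0$. Both statistics depend on the null hypothesis in the same way:
\[
\Lambda_j(x;\eta)=\Lambda_j(x;0)-2\eta\cdot S(x)+2n\kappa(\eta).
\]
Therefore, if $\eta$ avoids a certain finite collection of hyperplanes, $S$ is constant on each level set of each statistic. Put these hyperplanes in $\mathcal E$.

For any other $\eta$, let $t_j$ be the value of $S$ on $\{\Lambda_j=c_j\}$, let $C_j=\{\Lambda_j>c_j\}$, and let $u_j(t)=P_0(C_j\mid S=t)$. Since $\phi_j$ randomizes only where $S=t_j$,
\[
E_{\theta(\eta)}[\phi_jS]=\alpha t_j+E_{\theta(\eta)}\left[1_{C_j}(S-t_j)\right].
\]
The gradient of $\Delta$ at the null hypothesis is $E_{\theta(\eta)}[(\phi_R-\phi_U)S]$, which is thus $e^{-n\kappa(\eta)}$ times
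\begin{equation}
\sum_te^{\eta\cdot t}P_0(S=t)\left[(t-t_R)u_R(t)-(t-t_U)u_U(t)+\alpha(t_R-t_U)\right].
\label{eq:expsum}
\end{equation}
There are only finitely many possibilities for $(C_R,C_U,t_R,t_U)$. For each of them, (\ref{eq:expsum}) is an exponential sum in $\eta$ with fixed coefficients. Unless all of the coefficients vanish, it is a nonzero analytic function. Its zero set then has measure zero and, if $d=1$, is finite by Rolle's theorem. Add all such zero sets to $\mathcal E$.

Suppose that the null hypothesis lies outside $\mathcal E$ and that $b=0$. Then every bracket in (\ref{eq:expsum}) vanishes. At $t=t_U$ we obtain
\[
(t_U-t_R)\left(u_R(t_U)-\alpha\right)=0.
\]
But $\Lambda_R$ is a function of $S$, so $u_R(t_U)$ is $0$ or $1$. Hence $t_U=t_R$, and the other brackets give $u_R(t)=u_U(t)$ for all $t\ne t_R$. So $\phi_R$ and $\phi_U$ have the same conditional expectation given $S=t$ for $t\ne t_R$. Their sizes are equal, so the same is true for $t=t_R$. Since $S$ is sufficient for $\Psi$, $\Delta\equiv0$. If instead $b\ne0$, then $\Delta$ has a zero with nonzero gradient at $\bt$ and changes sign there.
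\hfill$\Box$

\bigskip

By Theorem~\ref{thm:asy}, $\Delta\equiv0$ is impossible for large $n$. Taking the union over $n$ of the sets $\mathcal E$, and using Lemma~\ref{lm:curved} for submodels that are not log-linear, we obtain the following result.

\begin{corollary}
Let $\Psi$ be any submodel of any multinomial model, and let $\alpha\in(0,1)$ be any size. For almost every $\bt\in\Psi$ and all sufficiently large $n$, the restricted LRT of size $\alpha$ is strictly less powerful than the unrestricted LRT of size $\alpha$ at some point of $\Psi$. The set of exceptional $\bt$ is at most countable if $d=1$, and it is empty if $\Psi$ is not log-linear.
\label{cor:all}
\end{corollary}

\section{One-Dimensional Submodels}
\label{sec:one}

Corollary~\ref{cor:all} allows exceptional null hypotheses. For $d=1$, we now find those at which the conjecture holds at all sizes for arbitrarily large $n$. In the three lemmas below, $\Psi$ is log-linear and $d=1$.

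For $j\in\{R,U\}$, put
\[
Z_j=E[Z\mid\Lambda_j],\qquad g_j(u)=E[Z\mid\Lambda_j=c_j(u)],\quad 0<u<1.
\]
The function $g_j$ is a left-continuous step function. It has one step for each level set of $\Lambda_j$, in decreasing order of $\Lambda_j$, and the length of a step is the null probability of its level set. Consequently
\begin{equation}
E[\phi_jZ]=\int_0^\alpha g_j,\qquad
E[\phi_jZ_j^2]=\int_0^\alpha g_j^2,\qquad
EZ_j^2=\int_0^1g_j^2.
\label{eq:g}
\end{equation}
By (\ref{eq:slope}),
\begin{equation}
\mbox{if the conjecture holds at $(\bt,n)$, then $g_R=g_U$.}
\label{eq:gg}
\end{equation}
Call a value of $\Lambda_R$ \emph{tied} if it is attained at two different values of $S$. Until the first tie occurs, (\ref{eq:gg}) forces the two rankings to agree.

\begin{lemma}
Suppose that the conjecture holds at $(\bt,n)$ and that no value of $\Lambda_R$ greater than or equal to $\Lambda_R(x)$ is tied. Then $\Lambda_R(x)>\Lambda_R(y)$ implies $\Lambda_U(x)>\Lambda_U(y)$.
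\label{lm:peel}
\end{lemma}

\subparagraph{Proof}
List the level sets $A_1,A_2,\ldots$ of $\Lambda_R$ in decreasing order. We show by induction, down to the level of $x$, that $\Lambda_U$ is strictly larger on $A_l$ than on all later sets. Assume this for the sets that precede $A_l$, and let $u_0$ be their total probability. Write $A_l=\{S=\sigma\}$. Because $\Lambda_R$ is a convex function of $S$, $\sigma$ is either the largest or the smallest value of $S$ on $A_l\cup A_{l+1}\cup\cdots$.

On the interval $(u_0,u_0+P(A_l))$ we have $g_U=g_R=\sigma/\sqrt n$. A level set of $\Lambda_U$ whose step meets this interval lies in $A_l\cup A_{l+1}\cup\cdots$, and the mean of $S$ on it is the extreme value $\sigma$. It therefore lies in $A_l$. Such level sets have total probability at least $P(A_l)$, so they exhaust $A_l$. This completes the induction.
\hfill$\Box$

\bigskip

Say that \emph{the score is symmetric} if the distribution that puts mass $\bt_i$ at $s_i$ is symmetric about $0$. We next show that ties are otherwise negligible. Since the $s_i$ need not lie on a lattice, we count ties by means of a theorem of Elekes, Nathanson, and Ruzsa \cite{enr}: there is an absolute constant $C$ such that, if $f$ is strictly convex or strictly concave on an interval that contains the finite set $A$, then
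\begin{equation}
|A|^{5/2}\le C\,|A+A|\,|f(A)+f(A)|.
\label{eq:enr}
\end{equation}
Here $A+A$ is the set of pairwise sums and $|A|$ is the cardinality of $A$.

\begin{lemma}
If the score is not symmetric, then $E(Z-Z_R)^2\to0$ as $n\to\infty$.
\label{lm:ties}
\end{lemma}

\subparagraph{Proof}
Near $0$ we can write $2J=\zeta^2$, where $\zeta$ is analytic, $\zeta(0)=0$, and $\zeta'(0)=1$. Let $\iota(t)=\zeta^{-1}(-\zeta(t))$. For $t$ and $t'$ near $0$, $J(t')=J(t)$ if and only if $t'\in\{t,\iota(t)\}$. If $\iota''$ vanished identically, then $\iota(t)=-t$. Both $J$ and its Legendre transform $\kappa$ would then be even near $0$, and the score would be symmetric. So $\iota''$ has no zero on some interval $(0,\epsilon)$, and $\iota_n(a)=n\iota(a/n)$ is strictly convex or strictly concave on $(0,n\epsilon)$.

Fix $B\ge1$ and let $n$ be large. Let $\mathcal B$ be the set of outcomes with $|x_i-n\bt_i|\le B\sqrt n$ for all $i$, and put
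\[
A=S(\mathcal B),\qquad A'=\{a\in A:a>0,\ \iota_n(a)\in A\}.
\]
Both $A'$ and $\iota_n(A')$ are subsets of $A$, so (\ref{eq:enr}) gives $|A'|=O(|A+A|^{4/5})$. Transferring counts between two categories with different scores shows that $|A|$, and hence $|A+A|$, is at least a constant multiple of $\sqrt n$.

Let $\mathcal F$ be a largest subset of $\mathcal B$ on which $S$ is constant. Regard $S$ as a linear function on $\R^{k+1}$, and choose a preimage in $\mathcal B+\mathcal B$ of each element of $A+A$. The translates of $\mathcal F$ by these preimages are disjoint, so
\[
|\mathcal F|\,|A+A|\le|\mathcal B+\mathcal B+\mathcal B|=O(n^{k/2}).
\]
Let $\mathcal T$ consist of those $x\in\mathcal B$ for which some $y\in\mathcal B$ has the same value of $\Lambda_R$ and a different value of $S$. Then
\[
|\mathcal T|\le2|\mathcal F|\,|A'|=O\left(n^{k/2}|A+A|^{-1/5}\right)=O\left(n^{k/2-1/10}\right).
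\]
By Stirling's formula, each outcome in $\mathcal B$ has probability $O(n^{-k/2})$. Hence $P(\mathcal T)\to0$.

On $\mathcal B\setminus\mathcal T$, the value of $\Lambda_R$ determines $Z$. So there is a function $\tilde Z$ of $\Lambda_R$ that equals $Z$ on this set and is everywhere bounded by $B\sum_i|s_i|$. The fourth moment of $Z$ is bounded, so the Cauchy-Schwarz and Hoeffding inequalities give
\[
E(Z-Z_R)^2\le E(Z-\tilde Z)^2\le C_1B^2\left\{2(k+1)e^{-2B^2}+P(\mathcal T)\right\}^{1/2},
\]
where $C_1$ depends on neither $B$ nor $n$. Let $n\to\infty$ and then $B\to\infty$.
\hfill$\Box$

\bigskip

Say that \emph{the score is balanced} if $\sum_{i:\bt_i=q}s_i=0$ for every $q$. This is the symmetry that matters for the unrestricted test.

\begin{lemma}
For each $n\ge1$, $g_U\equiv0$ if and only if the score is balanced.
\label{lm:balance}
\end{lemma}

\subparagraph{Proof}
Let $\bar s_i$ be the average score of the categories whose null probability equals $\bt_i$, and let $\bar S=\sum_iX_i\bar s_i$. Permuting categories of equal null probability preserves both $\Lambda_U$ and the null distribution. Hence $E[S\mid\Lambda_U]=E[\bar S\mid\Lambda_U]$, which vanishes if the score is balanced.

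Otherwise, among the categories with $\bar s_i\ne0$, let $i_0$ have the smallest null probability $q$. Put $\mathcal I=\{i:\bt_i\ge q\}$, and maximize $\Lambda_U$ over the polytope
\[
\Big\{x\in n\Theta:\sum_{i\in\mathcal I}x_i\ge1\Big\}.
\]
By strict convexity, every maximizer is a vertex. In terms of the coordinate vectors $e_i$, each vertex has the form $ne_i$ or $(n-1)e_l+e_i$, with $i\in\mathcal I$ and $l\notin\mathcal I$. A maximizer has $\bt_i=q$, as replacing $i$ with $i_0$ would otherwise increase $\Lambda_U$. So $\bar S$ has the sign of $\bar s_{i_0}$ at every maximizer. Any other outcome in the same level set of $\Lambda_U$ lies outside the polytope, so it has no counts in $\mathcal I$ and has $\bar S=0$. The mean of $\bar S$ on this level set is therefore nonzero.
\hfill$\Box$

\begin{theorem}
Let $\Psi$ be a connected $1$-dimensional submodel of a multinomial model, and let $\bt\in\Psi$. The following statements are equivalent.
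\begin{enumerate}
\item The conjecture holds at $(\bt,n)$ for every $n$.
\item The conjecture holds at $(\bt,n)$ for infinitely many $n$.
\item $\Psi$ is log-linear, $\Omega=(-L,L)$ in (\ref{eq:family}) for some $L\in(0,\infty]$, and the score is symmetric and balanced.
\end{enumerate}
\label{thm:curves}
\end{theorem}

\subparagraph{Proof}
Assume Statement 3. Then $J$ is even, so there is a $\sigma\ge0$ such that $\phi_R=1$ for $|S|>\sigma$ and $\phi_R=0$ for $|S|<\sigma$. We have $E[\phi_RS]=0$ by symmetry and $E[\phi_US]=0$ by Lemma~\ref{lm:balance}. We can now use the classical argument for unbiased tests \cite[Section 4.2]{lehmann}. Let $\ell$ be the affine function that agrees with $t\mapsto e^{\eta t}$ at $\pm\sigma$, or is tangent to it at $0$ if $\sigma=0$. By convexity, $(\phi_R-\phi_U)(e^{\eta S}-\ell(S))\ge0$ at every outcome. Since $E[(\phi_R-\phi_U)\ell(S)]=0$, we obtain $\Delta(\theta(\eta))\ge0$. This proves Statement 1, which implies Statement 2.

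Now assume Statement 2, and let $n\to\infty$ through the sample sizes that it provides. By Theorem~\ref{thm:asy}, $\Psi$ is log-linear. By (\ref{eq:gg}), $g_R=g_U$.

Suppose that the score is not symmetric. By (\ref{eq:g}) and Lemma~\ref{lm:ties},
\[
E(Z-Z_U)^2=1-EZ_U^2=1-EZ_R^2=E(Z-Z_R)^2\to0.
\]
Hence $E|Z^2-Z_j^2|\to0$ for both $j$. For any fixed $\alpha$, it follows that
\[
F_n''(0)=E[(\phi_R-\phi_U)Z^2]=\int_0^\alpha(g_R^2-g_U^2)+o(1)=o(1).
\]
This contradicts Lemma~\ref{lm:flat}. So the score is symmetric and $\kappa$ is even.

Write $\Omega=(-L_1,L_2)$ and suppose that $L_1\ne L_2$. After a change of sign, $L_1<L_2$. Let $s^*=\max_is_i=-\min_is_i$. The function $\eta s^*-\kappa(\eta)$ is strictly increasing, so
\[
J(-s^*)=L_1s^*-\kappa(L_1)<J(s^*).
\]
By lower semicontinuity, $J(t_0)>J(-s^*)$ for some $t_0\in(0,s^*)$. No value of $\Lambda_R$ above $2nJ(t_0)$ is tied, so Lemma~\ref{lm:peel} gives $\Lambda_U(x)>\Lambda_U(y)$ whenever $S(x)>S(y)>nt_0$. Letting $n\to\infty$, we find that $K(p,\bt)\ge K(p',\bt)$ for all $p,p'\in\Theta$ with $\sum_ip_is_i>\sum_ip'_is_i>t_0$. By continuity, $K(\cdot,\bt)$ is constant on the slice $\{p\in\Theta:\sum_ip_is_i=t\}$ for each $t\in(t_0,s^*)$. The slice is convex and has dimension $k-1\ge1$, so this contradicts the strict convexity of $K(\cdot,\bt)$.

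Hence $L_1=L_2$ and $J$ is even. By symmetry $g_R\equiv0$, so $g_U\equiv0$, and Lemma~\ref{lm:balance} shows that the score is balanced.
\hfill$\Box$

\section{Hardy-Weinberg Equilibrium}
\label{sec:hw}

Let $\Psi=\{\psi(\tau):0<\tau<1\}$ and $\bt=\psi(\bar\tau)$. Write $m(x)=2x_1+x_2$ and $M=m(X)$. This submodel is log-linear, with $\Omega=\R$ and $S$ proportional to $M-2n\bar\tau$. The score is symmetric only if $\bar\tau=1/2$, and then it is also balanced. By Theorem~\ref{thm:curves}, the conjecture holds for every $n$ if $\bar\tau=1/2$, and fails for all large $n$ otherwise. We now determine exactly when it fails.

Let $\omega=\bar\tau/(1-\bar\tau)$. With the convention $0^0=1$, put
\[
W(x)=2^{-x_2}x_1^{x_1}x_2^{x_2}x_3^{x_3},\qquad V(m)=m^m(2n-m)^{2n-m}.
\]
Up to factors that do not depend on the outcome, $e^{\Lambda_U/2}$ equals $W(x)\omega^{-m(x)}$ and $e^{\Lambda_R/2}$ equals $V(m)\omega^{-m}$. As a function of $m\in[0,2n]$, $\Lambda_R$ is strictly convex and has its minimum at $2n\bar\tau$. Write $x\succ y$ if $\Lambda_U(x)>\Lambda_U(y)$. For $n\ge2$, let $\nu=(n-1)^{n-1}/n^n$, so that $\nu\le1/(2n)\le1/4$. Substitution gives
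\begin{align}
(n-1,1,0)\succ(n-1,0,1)&\iff\omega<1/2,\label{eq:a}\\
(0,0,n)\succ(0,n,0)&\iff\omega>1/2,\label{eq:b}\\
(1,n-1,0)\succ(0,n,0)&\iff\omega<2\nu,\label{eq:c}\\
(0,0,n)\succ(1,0,n-1)&\iff\omega^2>\nu.\label{eq:d}
\end{align}
The first two comparisons also appear in \cite[Lemma 5]{tgp}. The main difficulty is the possibility of ties, which occur even for some irrational $\bar\tau$. For example, $m=0$ and $m=3$ are tied when $n=2$ and $\omega^3=27/256$.

\begin{lemma}
If $\bar\tau<1/2$ and the conjecture holds at $(\psi(\bar\tau),n)$, then no value of $\Lambda_R$ is tied.
\label{lm:noties}
\end{lemma}

\subparagraph{Proof}
Otherwise, let the largest tied value be attained at $m_1<m_2$. Then $V(m_2)=\omega^{m_2-m_1}V(m_1)<V(m_1)$. Since $V$ increases with $|m-n|$, we have $m_1+m_2<2n$. By strict convexity and Lemma~\ref{lm:peel},
\begin{equation}
x\succ y\quad\mbox{if}\quad
\begin{cases}
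m(x)>m_2\ \mbox{ and }\ m_1\le m(y)<m(x),&\mbox{or}\\
m(x)<m_1\ \mbox{ and }\ m(x)<m(y)\le m_2.
\end{cases}
\label{eq:forced}
\end{equation}

Suppose first that $m_1\ge1$, so that $m_1<n$ and $2\le m_2\le2n-2$. If $m_2\ge n$, then (\ref{eq:forced}) forces the comparisons in both (\ref{eq:a}) and (\ref{eq:b}), which are incompatible. If $m_2<n$, then it forces those in (\ref{eq:c}) and (\ref{eq:d}). They give $\nu<\omega^2<4\nu^2$, contradicting $\nu\le1/4$.

Hence $m_1=0$ and $0<m_2<2n$. Both statistics rank the outcomes with $M>m_2$ strictly above all others. By (\ref{eq:gg}), $M$ must have the same mean on the next level set of $\Lambda_R$ as on the next level set of $\Lambda_U$.

The next level set of $\Lambda_R$ is $\{M=0\}\cup\{M=m_2\}$. Equality of the two likelihood ratios means that
\[
\frac{P(M=m_2)}{P(M=0)}=P_{\psi(m_2/2n)}(M=m_2)<1.
\]
So the mean of $M$ on this set is less than $m_2/2$.

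The next level set of $\Lambda_U$ consists of its maximizers on $\{M\le m_2\}$. We obtain a contradiction by showing that each of them has $m(x)\ge m_2/2$. There is an outcome $y$ with $m(y)=m_2$ and $y_1y_3=0$. Because $y/n\ne\psi(m_2/2n)$,
\[
\Lambda_U(y)>\Lambda_R(y)=\Lambda_R(0,0,n)=\Lambda_U(0,0,n),
\]
so $(0,0,n)$ is not a maximizer. If $0<m(x)<m_2/2$, then $m(x)+2\le m_2$, $x_3\ge1$, and $x_i\ge1$ for some $i\in\{1,2\}$. Thus $x$ is the midpoint of the outcomes $x\pm(e_i-e_3)$, both of which lie in $\{M\le m_2\}$. By strict convexity, $x$ is not a maximizer.
\hfill$\Box$

\bigskip

Define
\[
\omega_n=\min\left\{W(y)/W(x):m(y)=m(x)+1\right\},
\]
where $x$ and $y$ range over the outcomes of $n$ trials.

\begin{theorem}
Consider the Hardy-Weinberg submodel, with any $n\ge1$ and any $\bar\tau\in(0,1)$. The conjecture holds at $(\psi(\bar\tau),n)$ if and only if either $\bar\tau=1/2$ or
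\begin{equation}
\left(\Lambda_R(x)-\Lambda_R(y)\right)\left(\Lambda_U(x)-\Lambda_U(y)\right)>0
\quad\mbox{whenever }m(x)\ne m(y).
\label{eq:agree}
\end{equation}
Under (\ref{eq:agree}), the two tests have identical power on $\Psi$ at every size. If $n\ge5$ and $\bar\tau\ne1/2$, then (\ref{eq:agree}) is equivalent to $\min(\omega,1/\omega)<\omega_n$. Finally,
\[
\omega_n=2^{-n}\left(1+O(1/n)\right).
\]
\label{thm:hw}
\end{theorem}

\subparagraph{Proof}
Under (\ref{eq:agree}), both tests exhaust the level sets of $M$ one at a time and in the same order. So $E[\phi_R\mid M]=E[\phi_U\mid M]$ at every size, and $\Delta\equiv0$. The case $\bar\tau=1/2$ is covered by Theorem~\ref{thm:curves}. For the rest of the proof we may interchange the first and third categories and assume that $\bar\tau<1/2$. If the conjecture holds, then Lemmas \ref{lm:noties} and \ref{lm:peel} give (\ref{eq:agree}).

Let $n\ge5$. Bernoulli's inequality gives $\{(n-2)/(n-4)\}^{n-4}\ge3$, so
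\[
r:=\frac{W(1,3,n-4)}{W(2,0,n-2)}
=\frac{27}{32}\,\frac{(n-4)^{n-4}}{(n-2)^{n-2}}
\le\frac{9}{32(n-2)^2}<\frac1{2en}<\frac{V(1)}{V(0)}.
\]
If $\omega<r$, then $\Lambda_R$ is larger at $m=1$ than at $m=0$, and by convexity it is strictly increasing on $\{0,\ldots,2n\}$. In that case (\ref{eq:agree}) says that $y\succ x$ whenever $m(y)=m(x)+1$, which is the condition $\omega<\omega_n$. It therefore suffices to check that each of the two conditions implies $\omega<r$. For $\omega<\omega_n$ this is clear, as $\omega_n\le r$. Assume (\ref{eq:agree}), and recall that $\Lambda_R$ increases for $m\ge2n\bar\tau$. Since $n>2n\bar\tau$, the comparison in (\ref{eq:c}) holds, so $\bar\tau<\omega<2\nu\le1/n$. Then $2n\bar\tau<2$, so $(1,3,n-4)\succ(2,0,n-2)$. This is the inequality $\omega<r$.

It remains to estimate $\omega_n$. Take $x=(0,n,0)$ and an outcome $y=(n/4,n/2,n/4)+O(1)$ with $m(y)=n+1$. Then
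\[
\omega_n\le\frac{W(y)}{W(x)}=2^{-n}\exp\left\{nK\left(y/n,\psi(1/2)\right)\right\}=2^{-n}\left(1+O(1/n)\right).
\]
For the reverse bound, let $x$ be any outcome and let $p=m(x)/(2n)$. The quantity $-n^{-1}\log(W(x)/n^n)$ is the entropy of the $2\times2$ table with entries $x_1/n$, $x_2/(2n)$, $x_2/(2n)$, $x_3/n$. Both margins of this table are $(p,1-p)$, so its entropy lies between $H(p)$ and $2H(p)$, where $H(p)=-p\log p-(1-p)\log(1-p)$. If $m(y)=m(x)+1$, it follows that
\[
\log\frac{W(x)}{W(y)}\le nH(p)+2n\left\{H\left(p+\frac1{2n}\right)-H(p)\right\}.
\]
For $p\ge1/4$, concavity bounds the right-hand side by
\[
nH(p)+H'(p)\le n\log2-2n(p-1/2)^2+6|p-1/2|\le n\log2+\frac9{2n}.
\]
For $p<1/4$, it bounds the right-hand side by $nH(1/4)+2nH(1/(2n))\le nH(1/4)+\log(2en)$, which is less than $n\log2$ for large $n$. Thus $\omega_n\ge2^{-n}e^{-9/(2n)}$ for large $n$.
\hfill$\Box$

\bigskip

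A pair of outcomes that the two statistics rank in opposite ways violates (\ref{eq:agree}). Theorem~\ref{thm:hw} therefore contains Theorem 2 of \cite{tgp}, with irrationality replaced by the necessary condition $\bar\tau\ne1/2$. It also gives the exact range of counterexamples.

\begin{corollary}
Consider the Hardy-Weinberg submodel with $n\ge5$. There exist a size and an alternative at which the restricted LRT of $H_0:\theta=\psi(\bar\tau)$ is less powerful than the unrestricted LRT if and only if
\[
\frac{\omega_n}{1+\omega_n}\le\bar\tau\le\frac1{1+\omega_n}
\quad\mbox{and}\quad\bar\tau\ne\frac12.
\]
\end{corollary}

For example, inspection of the $21$ outcomes for $n=5$ gives $\omega_5=W(1,3,1)/W(2,0,3)=1/32$. With five observations, the conjecture fails exactly when $1/33\le\bar\tau\le32/33$ and $\bar\tau\ne1/2$.

\section{Discussion}
\label{sec:disc}

The counterexamples in \cite{tgp} might have been attributed to one submodel, to small samples, or to specially chosen sizes. Corollary~\ref{cor:all} rules out all three explanations. The conjecture fails in every multinomial submodel, at size $0.05$ as at any other, and a larger sample does not repair it. This is consistent with the local asymptotic theorem of \cite{tgp}, which concerns alternatives at distance of order $n^{-1/2}$ from the null hypothesis. The failures occur much closer or much farther away.

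The two kinds of failure differ in severity. In a log-linear submodel, the restricted LRT loses at most $O(1/n)$ in power, and only within distance $O(1/n)$ of the null hypothesis. It is strictly more powerful everywhere else. This agrees with the small deficits reported in \cite{tgp} and supports the use of the restricted test. In any other submodel, there are fixed alternatives at which restriction multiplies the probability of a Type~II error by a factor that grows exponentially with $n$.

Symmetry also rescues the conjecture in some submodels of higher dimension. For Hardy-Weinberg equilibrium with any number of alleles, and the null hypothesis of equal allele frequencies, both power functions are invariant under relabeling of the alleles. Hence $b=0$, and Theorem~\ref{thm:asy} shows that the conjecture holds at each size for all large $n$. The same argument applies to the independence submodel of a two-way table at the uniform distribution.

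We have not obtained an analogue of Theorem~\ref{thm:curves} for $d\ge2$. There the tied values of $S$ lie on hypersurfaces, and the classical argument for unbiased tests is unavailable. Nor have we treated composite null hypotheses.

\end{document}
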